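# Beyond Cramér's Condition: Sharp Sample Size Thresholds for Reliable A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test can be trusted only if its false positive rate is close to nominal in each tail. Gong et al. (2025) gave sample sizes intended to keep both tail errors of Welch's $t$-test within a tolerance $\epsilon$. They assume four or six moments and Cramér's condition, which fails for every discrete metric, including clicks and counts. We determine the minimum sample size for all data with a finite third moment. It is asymptotic to $(|a_1|+b)^2/\epsilon^2$, where $a_1$ is the known skewness coefficient and $b$ is an explicit lattice coefficient. When one group satisfies Cramér's condition, we also obtain the second-order term from four moments, and correct a sign that makes the earlier second-order guarantee false. Finally, we show that our second-order remainder cannot be improved under Cramér's condition, even for bounded data.

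## 1 Introduction

Online platforms decide which features to launch by comparing a treatment group with a control group, usually through Welch's $t$-test. The two tails of the test lead to opposite decisions, so each should have Type I error close to $\alpha/2$. Skewed metrics and unequal allocation disturb this balance. An experimenter therefore needs to know how many users bring both tail errors within a tolerance $\epsilon$.

Boos and Hughes-Oliver [6] studied this question by simulation. Gong et al. [12] gave an analytic answer. Their main theorem (Theorem 3 of [12]) assumes Cramér's condition in both groups and has two parts. With four moments, $N\ge (a_1/\epsilon)^2$ observations give tail deviations of at most $\epsilon+O(\epsilon^2)$. With six moments, a refined threshold is stated to give $\epsilon+O(\epsilon^3)$.

However, binary metrics and counts never satisfy Cramér's condition, and this affects the answer. For two equal groups of fair coin flips we have $a_1=0$, yet we shall see that the test needs a sample of order $\epsilon^{-2}$. The classical continuity correction does not give the general answer either. The random denominator of the statistic blurs the lattice by an amount comparable to its spacing, so only part of the lattice effect survives.

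This paper computes the surviving part and finds the minimum sample size with no smoothness assumption. Our contributions are the following.

- We give a first-order expansion of both tail errors for every pair of distributions with finite third moments. It yields a threshold $(|a_1|+b)^2/\epsilon^2$ that is asymptotically necessary and sufficient.
- We give the exact second-order threshold under four moments and Cramér's condition in only one group. It shows that Theorem 3(2) of [12] is false whenever both of its coefficients are nonzero.
- We prove that no rate can be attached to our second-order remainder. In particular, the accuracy $O(\epsilon^3)$ fails under the hypotheses of [12] even for the corrected threshold.

## 2 Related Works

### 2.1 Expansions for Studentized Statistics with Non-Lattice Data

Bhattacharya and Ghosh [3] expand smooth functions of sample means under a joint Cramér condition, which here concerns $(X,X^2)$. Wei, Hu and Bai [16] relax it to a conditional version. For the one-sample Student statistic, Hall [14] obtains expansions under minimal moments when the law has an absolutely continuous component. Bloznelis and Putter [5] obtain the one-term expansion for non-lattice laws with three moments. The non-lattice case of our Theorem 1 is a two-sample counterpart of their result.

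With Cramér's condition on the linear part alone, Bentkus, Götze and van Zwet [2] reach the remainder $O(N^{-1})$ for symmetric statistics. Bloznelis and Götze [4] reach $o(N^{-1})$ when the quadratic part is not a product of two linear statistics. The leading quadratic part of a $t$-statistic is such a product, and for that case they use a bivariate Cramér condition. Our Theorem 2 needs only the univariate one.

Example 1 of [4], due to Götze and van Zwet, shows that the linear and quadratic parts of an $N$-dependent statistic can together produce a near-lattice. Our Theorem 4 uses this mechanism, but for the $t$-statistic itself and one fixed pair of laws.

### 2.2 Expansions for Lattice Data

Esseen [10] found the sawtooth term for lattice sums. Babu and Singh [1] remove it by adding noise, and Decrouez and Hall [9] study sums of several unstudentized lattice means. Binomial proportions are treated in [8] and their differences in [17].

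The closest work is by Götze and van Zwet [13]. They expand the one-sample self-normalized sum for the uniform law on $\{-1,0,1\}$, find an oscillating term with Gaussian Fourier coefficients, and call for further work. Their proof applies Stirling's formula to that particular law. Theorem 1 identifies the corresponding term for arbitrary lattice laws in two samples.

Our expansions are at a fixed nonzero critical value, which is what the sample size problem requires. The proofs borrow two standard devices. One replaces the denominator by its tangent, as in self-normalized limit theory [15]. The other proves local limit theorems with band-limited test functions [7].

## 3 Preliminaries

### 3.1 Welch's Statistic

Let $X_1,\dots,X_{n_x}$ and $Y_1,\dots,Y_{n_y}$ be independent i.i.d. samples from fixed laws with variances $\sigma_x^2,\sigma_y^2>0$. We work under the null hypothesis of a common mean $\mu$. The ratio $k=n_y/n_x$ is a fixed rational number, and $N=n_x+n_y$ runs over the compatible sizes. With sample variances normalized by $n_x$ and $n_y$, as in [12],
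$$T=\frac{\bar Y-\bar X}{\sqrt{\hat\sigma_x^2/n_x+\hat\sigma_y^2/n_y}}.$$
The denominator vanishes with exponentially small probability, and we then set $T=0$.

Put $\lambda_1=n_x/N$, $\lambda_2=n_y/N$ and $s^2=\sigma_x^2/\lambda_1+\sigma_y^2/\lambda_2$. The standardized observations are
$$\eta_1=-\frac{X-\mu}{\lambda_1s},\qquad \eta_2=\frac{Y-\mu}{\lambda_2s}.$$
Write $m_g=E\eta_g^2$, so that $\lambda_1m_1+\lambda_2m_2=1$, and define
$$\gamma=\sum_g\lambda_gE\eta_g^3,\quad v=\sum_g\lambda_g\operatorname{Var}(\eta_g^2),\quad m=\sum_g\lambda_gm_g^2,\quad \kappa=v-2m.$$
We allow $v=\infty$. Since $v-\gamma^2=\sum_g\lambda_g\operatorname{Var}(\eta_g^2-\gamma\eta_g)$, we have $v\ge\gamma^2$. Equality forces both laws to be two-point laws. The Edgeworth polynomials are
$$q_1(x)=\frac{\gamma}{6}(2x^2+1),$$
$$q_2(x)=\frac{\kappa}{12}(x^3-3x)-\frac{\gamma^2}{18}(x^5+2x^3-3x)-\frac m4(x^3+3x)-\frac{m_1m_2}{2}x.$$

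### 3.2 Error Metric and Problem Statement

Fix $\alpha\in(0,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. The tail errors are $\alpha_L=P(T<-z)$ and $\alpha_R=P(T>z)$. We study
$$\mathcal E_N=\max\{|\alpha_L-\alpha/2|,\ |\alpha_R-\alpha/2|\}$$
and the minimum sample size
$$N^*(\epsilon)=\min\{N:\ \mathcal E_{N'}\le\epsilon\text{ for all }N'\ge N\}.$$

A variable $X$ satisfies *Cramér's condition* if $\limsup_{|t|\to\infty}|Ee^{itX}|<1$. In our notation, the coefficients of [12] are
$$a_1=\phi(z)q_1(z),\qquad a_2=\phi(z)q_2(-z).$$
For $a_1\ne0$ and small $\epsilon$, the thresholds of [12] are
$$N^{(1)}_{\min}=\frac{a_1^2}{\epsilon^2},\qquad N^{(2)}_{\min}=\Big(\frac{|a_1|+\sqrt{a_1^2-4|a_2|\epsilon}}{2\epsilon}\Big)^2.$$

## 4 Methodology

### 4.1 Finite-Sample Error for General Data

Let $h$ be the largest positive number such that each $\eta_g$ is supported on a translate $\nu_g+h\mathbb Z$. Set $h=0$ if there is no such number. Integer-valued metrics always have $h>0$. For $h>0$, put $\nu=\lambda_1\nu_1+\lambda_2\nu_2$ and
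$$\rho(x)=\frac{|x|\sqrt{v-\gamma^2}}{2h},\qquad \theta_N(x)=\frac{x\sqrt N-\nu N+\gamma x^2/2}{h}.$$
Define the sawtooth $\Psi_0(\theta)=\tfrac12-\theta+\lfloor\theta\rfloor$ and its Gaussian smoothings
$$\Psi_\rho(\theta)=\sum_{j\ge1}\frac{\sin(2\pi j\theta)}{\pi j}\,e^{-2\pi^2j^2\rho^2}\quad(0<\rho<\infty),\qquad \Psi_\infty=0.$$
Terms containing $h\Psi$ are read as zero when $h=0$.

**Theorem 1.** *Suppose $X$ and $Y$ have finite third moments, and fix $x\neq0$.*

*(1) If $h=0$ or $v>\gamma^2$, then*
$$P(T\le x)=\Phi(x)+\frac{\phi(x)}{\sqrt N}\Big\{q_1(x)+h\Psi_{\rho(x)}\big(\theta_N(x)\big)\Big\}+o(N^{-1/2}).\tag{1}$$

*(2) If $h>0$, $v>\gamma^2$ and the sixth moments are finite, the remainder in (1) is $O(N^{-1})$.*

*(3) If $h>0$ and $v=\gamma^2$, then (1) holds along any sequence of $N$ on which $\theta_N(x)$ stays bounded away from $\mathbb Z$. Along all $N$,*
$$\big|P(T\le x)-\Phi(x)-N^{-1/2}\phi(x)q_1(x)\big|\le \tfrac12h\phi(x)N^{-1/2}+o(N^{-1/2}).$$

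*The same statements hold for $P(T<x)$.*

The number $\rho$ measures how far the estimated variance moves the rejection boundary, in units of the lattice spacing. An infinite fourth moment gives $\rho=\infty$, so sufficiently heavy tails remove the lattice term altogether.

Unlike the skewness term, the lattice term need not cancel between the tails. Suppose $\nu=0$ and $0<\rho<\infty$, and put $\theta_0=\gamma z^2/(2h)$. The leading term of $\alpha_L+\alpha_R-\alpha$ is a multiple of $\Psi_\rho(\theta_0-y)-\Psi_\rho(\theta_0+y)$ at $y=z\sqrt N/h$. This function is not identically zero, because $\cos2\pi\theta_0$ and $\cos4\pi\theta_0$ cannot both vanish. Thus even the total error deviates by order $N^{-1/2}$ for infinitely many $N$.

**Theorem 2.** *Suppose $X$ and $Y$ have finite fourth moments and at least one of them satisfies Cramér's condition. For fixed $x\ne0$,*
$$P(T\le x)=\Phi(x)+\phi(x)\Big\{\frac{q_1(x)}{\sqrt N}+\frac{q_2(x)}{N}\Big\}+o(N^{-1}),$$
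*and the same holds for $P(T<x)$.*

### 4.2 Minimum Sample Size for a Reliable $t$-Test

Define the lattice coefficient and the corrected second-order threshold by
$$b=h\,\phi(z)\sup_\theta\Psi_{\rho(z)}(\theta),\qquad N^+(\epsilon)=\Big(\frac{|a_1|+\sqrt{a_1^2+4|a_2|\epsilon}}{2\epsilon}\Big)^2 .$$
Then $b>0$ exactly when $h>0$ and both fourth moments are finite. The following is our main result.

**Theorem 3.** *Suppose $X$ and $Y$ have finite third moments, and let $A=|a_1|+b$. As $\epsilon\to0$, the following hold.*

*(1) With no further assumption,*
$$\epsilon^2N^*(\epsilon)\longrightarrow A^2.$$

*(2) Suppose $h>0$, $v>\gamma^2$ and the sixth moments are finite. Then $N\ge A^2/\epsilon^2$ implies $\mathcal E_N\le\epsilon+O(\epsilon^2)$. If $X$ and $Y$ are also integer-valued, then $N^*(\epsilon)=A^2/\epsilon^2+O(1/\epsilon)$.*

*(3) Under the conditions of Theorem 2,*
$$\mathcal E_N=\frac{|a_1|}{\sqrt N}+\frac{|a_2|}{N}+o(N^{-1}),\qquad N^*(\epsilon)=N^+(\epsilon)+o(1/\epsilon).\tag{2}$$
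*This includes the case $a_1=0$. If $a_1\ne0$, then $N\ge N^+(\epsilon)$ implies $\mathcal E_N\le\epsilon+o(\epsilon^2)$.*

For $a_1\ne0$, part (1) shows that $N^{(1)}_{\min}$ is asymptotically correct if and only if $b=0$. Otherwise it is too small by a constant factor.

Part (3) contains Theorem 3(1) of [12] and corrects Theorem 3(2). For $a_1\ne0$,
$$N^+=\frac{a_1^2}{\epsilon^2}+\frac{2|a_2|}{\epsilon}+O(1),\qquad N^{(2)}_{\min}=\frac{a_1^2}{\epsilon^2}-\frac{2|a_2|}{\epsilon}+O(1).$$
By (2), the deviation at $N^{(2)}_{\min}$ is $\epsilon+2|a_2|a_1^{-2}\epsilon^2+o(\epsilon^2)$. This contradicts the bound $\epsilon+O(\epsilon^3)$ whenever $a_2\ne0$. The first-order term has opposite signs in the two tails, while the second-order term has the same sign, so the two add in one of the tails.

### 4.3 Optimality of the Second-Order Remainder

One might hope that $N^+$ restores the accuracy $O(\epsilon^3)$. Under Cramér's condition it does not, however many moments exist.

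**Theorem 4.** *Fix $k$, $\alpha$ and any positive sequence $r_N\to0$. There are bounded, centered $X$ and $Y$ whose characteristic functions tend to zero at infinity, with $a_1\ne0$, such that*
$$\mathcal E_N\ge\frac{|a_1|}{\sqrt N}+\frac{|a_2|+r_N}{N}\quad\text{for infinitely many }N.$$

Take $r_N=1/\log N$. For each of these $N$, choose $\epsilon$ with $N^+(\epsilon)=N$. Then $\mathcal E_N\ge\epsilon+c\,\epsilon^2/\log(1/\epsilon)$ for some $c>0$. Since $r_N$ is arbitrary, the remainders in (2) admit no rate under the hypotheses of [12].

## 5 Examples

The figures below are evaluations of our asymptotic formulas. We have not run simulations.

### 5.1 Binary Metrics

Let both groups follow one integer-valued law with span one, standard deviation $\sigma$, skewness $\gamma_x$ and kurtosis $\tau_x$. For integer $k$,
$$h=\frac1{\sigma\sqrt k},\qquad \rho(z)^2=\frac{z^2\sigma^2}{4}\big\{k(\tau_x-1)+(k-1)^2(\tau_x-1-\gamma_x^2)\big\}.$$
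For success probability $p$ this gives $\rho(z)=z\sqrt k\,|1-2p|/2$. When $k=1$ we have $a_1=0$, so $N^*(\epsilon)\sim b^2/\epsilon^2$. At $\alpha=0.05$ the values are:

| $p$ | $0.5$ | $0.4$ | $0.3$ | $0.1$ |
|---|---|---|---|---|
| $\rho$ | $0$ | $0.196$ | $0.392$ | $0.784$ |
| $b$ | $0.058$ | $0.018$ | $0.0020$ | $3.3\times10^{-7}$ |

The lattice effect is largest for balanced outcomes and is tiny for rare ones.

### 5.2 Skewed Platform Metrics

The publish count data of [12] have $\gamma_x=14.94$, $\tau_x=490.7$ and $k=5$, so $\rho\approx80\sigma$. Unless $\sigma$ is very small, $b$ is negligible. Theorem 3(1) therefore supports the use of $N^{(1)}_{\min}$ for this metric, although counts violate the hypotheses of [12].

For the live duration data at $\epsilon=0.01$, the reported values $N^{(1)}_{\min}=15{,}022$ and $N^{(2)}_{\min}=9{,}361$ correspond to $N^+\approx19{,}700$. Our correction concerns the limit $\epsilon\to0$ and makes no claim about the simulations in [12] at this fixed tolerance.

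## 6 Conclusion

We have determined the leading term of the minimum sample size of Welch's test for all data with three moments. Skewness and a damped lattice effect account for all of it. Under Cramér's condition we have also found the second-order term and shown that its remainder is optimal. The results concern fixed distributions and a fixed allocation ratio. Bounds with explicit constants, and allocations that vary with $N$, remain to be studied.

## A Proofs

Throughout, $x\ne0$ is fixed, third moments are finite and $N$ is large. Positive constants $c,C$ may depend on $x$, $k$ and the two laws.

We use Esseen's smoothing inequality [11, XVI.3]. Let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. With hats denoting Fourier–Stieltjes transforms,
$$\sup|F-G|\le\frac1\pi\int_{|t|\le t_0}\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{t_0}.\tag{3}$$

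### A.1 Linearization

Let $\xi_i$ be $N^{-1/2}$ times the $i$-th standardized observation. Let $S_g$ be the sum of the $\xi_i$ in group $g$, and let $S=S_1+S_2$. Then $T=S/V$, where
$$V^2=\sum_i\xi_i^2-R,\qquad R=\sum_g\frac{S_g^2}{\lambda_gN}.$$
Let $U$ be $\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le1\}$ minus its mean. Put
$$L=S-xU/2,\qquad W=x(1+U/2-V).$$
Then $S-xV=L+W-x$.

Let $\beta=\sum_iE\xi_i^2\mathbf 1\{|\xi_i|>1\}$. The event $\Omega_0=\{\max_i|\xi_i|\le1\}$ has probability at least $1-\beta$. On this event $V^2=1+U-\beta-R$, and hence
$$W=\tfrac x2\{(V-1)^2+\beta+R\},\qquad |W|\le C(U^2+R+\beta).\tag{4}$$

Let $D_g$ be $\eta_g^2\mathbf 1\{|\eta_g|\le\sqrt N\}$ minus its mean. Then $\sqrt N L$ is a sum of independent copies of
$$\zeta_g=\eta_g-\frac{xD_g}{2\sqrt N},\qquad |\zeta_g|\le C(1+|\eta_g|).$$
Write $\chi_g(u)=Ee^{iu\zeta_g}$ and $f(t)=Ee^{itL}$. With $c_0=\min_g\lambda_g/8$, define
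$$\omega(u)=\sum_g(1-|\chi_g(u)|^2),\quad H(t)=e^{-c_0N\omega(t/\sqrt N)},\quad K(a)=\int_{|t|\le1/a}H(t)\,dt .$$
The product of $|\chi_g(t/\sqrt N)|$ over all but at most four observations is bounded by $H(t)^2$.

Let $\mathcal R$ be the set of $u$ with $|Ee^{iu\eta_1}|=|Ee^{iu\eta_2}|=1$. It is $\{0\}$ if $h=0$. Otherwise it consists of the points $u_j=2\pi j/h$, $j\in\mathbb Z$.

**Lemma 1.**

*(a) There is $\delta_0>0$ with $\omega(u)\ge cu^2$ for $|u|\le\delta_0$. On each compact set disjoint from $\mathcal R$, $\omega$ is bounded away from zero.*

*(b) If $h>0$ and $v>\gamma^2$, there are $\delta_1,\delta_2>0$ such that, for $|t|\le\delta_2N$,*
$$H(t)\le e^{-c\{(t-u_j\sqrt N)^2+j^2\}}\quad\text{if }|t-u_j\sqrt N|\le\delta_1\sqrt N,$$
*and $H(t)\le e^{-cN}$ outside these windows. If $v=\infty$, then also $H(u_j\sqrt N+t)\to0$ for fixed $t$ and $j\ne0$.*

*(c) If one group satisfies Cramér's condition, then for each $M$, $\omega$ is bounded away from zero on $\delta_0\le|u|\le M\sqrt N$.*

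*(d) In all cases $K(\delta/\sqrt N)=O(1)$ for fixed $\delta>0$. In cases (b) and (c), $K(M/N)\le C$ for all sufficiently large $M$.*

*Proof.* (a) The first claim follows from Taylor's formula and the uniform integrability of $\zeta_g^2$. The second follows from
$$|\chi_g(u)-Ee^{iu\eta_g}|\le C|u|/\sqrt N.\tag{5}$$

(b) Let $\tilde\eta_g$ be an independent copy of $\eta_g$, and put
$$\Gamma_B(p,q)=\sum_gE\big[\{p(\eta_g-\tilde\eta_g)-q(\eta_g^2-\tilde\eta_g^2)\}^2;\ |\eta_g|,|\tilde\eta_g|\le B\big].$$
We have $1-|\chi_g(u)|^2=E[1-\cos u(\zeta_g-\tilde\zeta_g)]$ and $u_j(\eta_g-\tilde\eta_g)\in2\pi\mathbb Z$. Also $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$. Hence for each $B$ there is $\delta_1\in(0,\min\{\delta_0,\pi/h\})$ such that
$$N\omega(u)\ge\frac2{\pi^2}\,\Gamma_B\big(\sqrt N(u-u_j),\,xu/2\big)\quad\text{if }|u-u_j|\le\delta_1,\ |u|\le\delta_1\sqrt N.\tag{6}$$

As $B\to\infty$, the coefficients of $\Gamma_B$ tend to those of $2\sum_g\operatorname{Var}(p\eta_g-q\eta_g^2)$. If $\gamma^2<v<\infty$, this form is positive definite, since it dominates $p^2-2\gamma pq+vq^2$. If $v=\infty$, the coefficients of $p^2$ and $pq$ converge, while that of $q^2$ diverges. In both cases $\Gamma_B$ is positive definite for a large fixed $B$, which gives the bound in the windows.

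Outside the windows, use (5) and the periodicity of $|Ee^{iu\eta_g}|$, taking $\delta_2$ small. For the last claim of (b), let $N\to\infty$ and then $B\to\infty$ in (6).

(c) Let $\eta$ satisfy Cramér's condition, and put $\psi(p,q)=Ee^{i(p\eta+q\eta^2)}$. We claim that, for each $M'$,
$$\limsup_{|p|\to\infty}\ \sup_{|q|\le M'}|\psi(p,q)|<1.$$
Otherwise there are $|p_l|\to\infty$ and $q_l\to q$ with $|\psi(p_l,q_l)|\to1$. Uniform continuity gives $|\psi(p_l,q)|\to1$. Thus $e^{i(p_l\eta+q\eta^2)}$ is within $o(1)$ in $L^2$ of a constant of modulus one. Pass to a subsequence with $|p_{l+1}-p_l|\to\infty$. Taking inner products of consecutive terms gives $|Ee^{i(p_{l+1}-p_l)\eta}|\to1$, a contradiction.

For this group,
$$|\chi_g(u)|\le|\psi(u,-xu/(2\sqrt N))|+2P(|\eta|>\sqrt N).$$
This handles large $|u|$. Part (a) handles the rest, since here $h=0$.

(d) The second claim follows from (a), (b) and (c). The first follows from (a) when $h=0$. When $h>0$, use also (6) with $u$ bounded, and note that $\Gamma_B(p,q)\ge cp^2-Cq^2$ for a large fixed $B$. ∎

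Each of $U$, $S_1/\sqrt N$ and $S_2/\sqrt N$ is a sum $J=\sum_iy_i$ of independent centered variables, where $y_i$ is a function of $\xi_i$. Summing over $i$ and over all three sums, put
$$\ell=\sum Ey_i^2,\qquad \Lambda(a)=\sum E\big[y_i^2\min(1,y_i^2/a)\big].$$

**Lemma 2.** *There is $C_0$ such that, for $a\ge C_0(\ell+\beta)$,*
$$\Pi(a):=P(a<|L-x|\le2|W|)\le\beta+CK(a)\{\ell^2/a+\Lambda(a)\}.$$

*Proof.* By (4), on $\Omega_0$ the event implies $a<|L-x|\le C_1J^2$ for one of the three sums. For some $a'=2^la$ with $l\ge0$, we then have $|L-x|\le2a'$ and $J^2>a'/C_1$.

Let $\tilde y_i$ be $y_i\mathbf 1\{y_i^2\le a'\}$ minus its mean, and let $\tilde J=\sum_i\tilde y_i$. The subtracted means total at most $\ell/\sqrt{a'}$ in absolute value. So if $C_0$ is large, either some $y_i^2>a'$ or $\tilde J^2>a'/(4C_1)$.

The function $\vartheta(y)=2\int_{-1}^1(1-|t|)e^{ity}\,dt$ is nonnegative and is at least one on $[-2,2]$. Hence every integrable random variable $F\ge0$ satisfies
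$$E[F;\,|L-x|\le2a']\le2a'\int_{|t|\le1/a'}|E\,Fe^{itL}|\,dt.\tag{7}$$
For $F=\mathbf 1\{y_i^2>a'\}$, the integrand is at most $P(y_i^2>a')H(t)$.

For $F=\tilde J^4$, expand the power and use independence. Put $\ell_4=\sum_iE\tilde y_i^4$. Indices of multiplicity two, three and four contribute sums bounded by $\ell$, $(\ell\ell_4)^{1/2}$ and $\ell_4$. An index of multiplicity one contributes a covariance of $\tilde y_i$ with a variable of variance $1-|\chi_g|^2$. By Cauchy–Schwarz, these sum in absolute value to at most $(\ell N\omega)^{1/2}$, where $\omega=\omega(t/\sqrt N)$. Therefore
$$|E\tilde J^4e^{itL}|\le C(\ell^2+\ell_4)(1+N\omega)^2H(t)^2\le C(\ell^2+\ell_4)H(t).$$

By (7) and Markov's inequality, level $a'$ contributes at most
$$CK(a)\Big\{a'\sum_iP(y_i^2>a')+\frac{\ell^2}{a'}+\frac1{a'}\sum_iE[y_i^4;\,y_i^2\le a']\Big\}.$$
Sum over $a'$, using
$$\sum_{a'}a'\mathbf 1\{y^2>a'\}\le2y^2\mathbf 1\{y^2>a\},\qquad \sum_{a'}\frac{\mathbf 1\{y^2\le a'\}}{a'}\le\frac2{\max(a,y^2)}.\qquad∎$$

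With three moments, $\beta$ and $\ell$ are $o(N^{-1/2})$, and $\Lambda\le\ell$. Thus
$$\Pi(\delta/\sqrt N)=o(N^{-1/2})\quad\text{for each }\delta>0.\tag{8}$$
With four moments, $\ell=O(N^{-1})$, while $\beta$ and $\Lambda(M/N)$ are $o(N^{-1})$ by dominated convergence. In cases (b) and (c) of Lemma 1, four moments therefore give
$$\limsup_N N\,\Pi(M/N)\le C/M\quad\text{for all large }M.\tag{9}$$
Finally, up to the exponentially small probability that $V=0$,
$$P(L<x-a)-\Pi(a)\le P(T<x)\le P(T\le x)\le P(L\le x+a)+\Pi(a).\tag{10}$$

Next we treat low frequencies. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and set
$$G_3=\Phi-\frac{\phi}{\sqrt N}\Big\{-\frac{\gamma x}2\mathrm{He}_1+\frac\gamma6\mathrm{He}_2\Big\}.$$
When $v<\infty$, also set
$$c_2=-\frac{\gamma x}{\sqrt N}+\frac{vx^2}{4N},\qquad c_3=\frac{\gamma}{\sqrt N}-\frac{3vx}{2N},\qquad c_4=\frac\kappa N,$$
$$G_4=\Phi-\phi\Big\{\frac{c_2}2\mathrm{He}_1+\frac{c_3}6\mathrm{He}_2+\Big(\frac{c_4}{24}+\frac{c_2^2}8\Big)\mathrm{He}_3+\frac{c_2c_3}{12}\mathrm{He}_4+\frac{c_3^2}{72}\mathrm{He}_5\Big\}.$$

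**Lemma 3.** *If the moments of order $r\in\{3,4\}$ are finite, then*
$$\int_{|t|\le\delta_0\sqrt N}\frac{|f(t)-\hat G_r(t)|}{|t|}\,dt=o(N^{-(r-2)/2}).$$
*With four moments, the integral for $G_3$ is $O(N^{-1})$.*

*Proof.* Dominated convergence gives $E[|\eta_g|^l;|\eta_g|\le\sqrt N]=o(N^{(l-r)/2})$ for $l>r$. The same bound holds for $E[|\eta_g|^l;|\eta_g|>\sqrt N]$ when $l\le r$.

Now expand the powers of $\zeta_g$. For $r=3$, the variance and third cumulant of $L$ are $1-\gamma x/\sqrt N$ and $\gamma/\sqrt N$, up to $o(N^{-1/2})$. For $r=4$, its cumulants of orders two, three and four are $1+c_2$, $c_3$ and $c_4$, up to $o(N^{-1})$.

The variables $|\zeta_g|^r$ are uniformly integrable. So the Taylor expansion of $\log\chi_g(u)$ to order $r$ has remainder $o(|u|^r)$, uniformly in $N$. Exponentiating gives, for $|t|\le\log N$,
$$|f(t)-\hat G_r(t)|\le o(N^{-(r-2)/2})\,(t^2+t^{12})e^{-t^2/2}.$$
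On the rest of the range both transforms are $O(e^{-ct^2})$, by Lemma 1(a). The last claim follows by comparing $\hat G_3$ with $\hat G_4$. ∎

Substitution gives $G_3(x)=\Phi(x)+N^{-1/2}\phi(x)q_1(x)$ and
$$G_4(x)=G_3(x)-\frac{\phi(x)}N\Big\{\frac{v(2x-x^3)}8+\frac{\kappa(x^3-3x)}{24}+\frac{\gamma^2(4x^5-x^3-3x)}{72}\Big\}+O(N^{-3/2}).\tag{11}$$

### A.2 Proof of Theorem 1

**Part (1).** If $h=0$ or $v=\infty$, let $\mathcal O_N=0$. Otherwise let
$$\mathcal O_N(y)=\frac{h\phi(y)}{\sqrt N}\,\Psi_{\rho(x)}\Big(\frac{y\sqrt N-\nu N+\gamma xy/2}{h}\Big).$$
The derivative of $G_3+\mathcal O_N$ is bounded uniformly in $N$. By (8) and (10), it suffices to prove
$$\sup_y|P(L\le y)-G_3(y)-\mathcal O_N(y)|=o(N^{-1/2}).\tag{12}$$
Apply (3) with $t_0=M\sqrt N$. We must show that the integral is $o(N^{-1/2})$ for each fixed $M$.

If $h=0$, this follows from Lemmas 1(a) and 3.

If $h>0$ and $v=\infty$, there are in addition finitely many windows around points $u_j\sqrt N$ with $j\ne0$. On each of them $1/|t|=O(N^{-1/2})$. The integral of $|f|$ over each tends to zero, by Lemma 1(b) and dominated convergence.

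Now let $h>0$ and $\gamma^2<v<\infty$. Integrating the series for $\mathcal O_N$ term by term gives
$$\hat{\mathcal O}_N(t)=\sum_{j\ne0}\frac{t}{u_j\sqrt N}\,e^{iu_j\nu N}g_j(t-u_j\sqrt N),$$
where
$$g_j(t)=\exp\Big\{-\tfrac12\big(t^2-\gamma xu_jt+\tfrac14vx^2u_j^2\big)\Big\}\le e^{-c(t^2+j^2)}.$$
The terms of this series outside their own windows contribute an exponentially small amount to (3). So does $\hat G_3$ outside the central window.

Since $e^{iu_j\eta_g}=e^{iu_j\nu_g}$, we have, with $u=u_j+t/\sqrt N$,
$$f(u_j\sqrt N+t)=e^{iu_j\nu N}\,E\exp\Big\{i\Big(tS-\frac{xu}2\sqrt N\,U\Big)\Big\}.\tag{13}$$
The vector $(S,\sqrt NU)$ is asymptotically normal, with variances $1$ and $v$ and covariance $\gamma$. So the expectation in (13) tends to $g_j(t)$. By Lemma 1(b) and dominated convergence, the integral of $|f-\hat{\mathcal O}_N|$ over each noncentral window tends to zero. Together with Lemma 3, this proves (12).

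**Part (2).** Take $t_0=\delta_2N$. The central window contributes $O(N^{-1})$ by Lemma 3.

Consider (13) for $j\neq0$ and $|t|+|j|\le\log N$. With six moments, $t\eta_g-xuD_g/2$ has third absolute moment $O((|t|+|j|)^3)$. The variance of $tS-xu\sqrt NU/2$ differs from $-2\log g_j(t)$ by $O((|t|+|j|)^2/\sqrt N)$. Taylor's formula therefore gives
$$\big|f(u_j\sqrt N+t)-e^{iu_j\nu N}g_j(t)\big|\le CN^{-1/2}(|t|+|j|)^3g_j(t).$$
The factor $1+t/(u_j\sqrt N)$ in $\hat{\mathcal O}_N$ causes an error of no larger size. Dividing by $|u_j\sqrt N+t|\ge c|j|\sqrt N$, integrating and summing over $j$ gives $O(N^{-1})$.

The range $|t|+|j|>\log N$ and the gaps between windows contribute $o(N^{-1})$, by Lemma 1(b) and the bound on $g_j$. Thus (12) holds with remainder $O(N^{-1})$. Apply (9) and (10) with $a=M/N$ for one large $M$.

**Part (3).** Here $\eta_g$ is bounded and $\eta_g^2-m_g=\gamma\eta_g$. Hence $L=(1-\gamma x/(2\sqrt N))S$ for large $N$.

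Group the observations into i.i.d. blocks of the smallest compatible size. A block sum of standardized observations has maximal span $h$. Esseen's expansion for i.i.d. lattice variables with three moments [10, Ch. IV] states that, uniformly in $y$,
$$P(S\le y)=\Phi(y)+\frac{\phi(y)}{\sqrt N}\Big\{\frac\gamma6(1-y^2)+h\Psi_0\Big(\frac{y\sqrt N-\nu N}h\Big)\Big\}+o(N^{-1/2}).$$
In (10) take $a=\delta/\sqrt N$. The relevant points are $y=x+(\gamma x^2/2\pm\delta+o(1))/\sqrt N$. Use (8) and let $\delta\to0$. Both claims follow, because $|\Psi_0|\le1/2$ and $\Psi_0$ is linear between integers. ∎

### A.3 Proof of Theorem 2

Use (3) with $t_0=MN$, together with Lemmas 1(c) and 3, and let $M\to\infty$. This gives
$$P(L\le x)=G_4(x)+o(N^{-1}).$$
It remains to compute the effect of $W$.

The vector $\mathbf Z_N=(\sqrt NU,S_1,S_2)$ converges in law to a centered Gaussian vector $\mathbf Z=(Z_0,Z_1,Z_2)$. Here $Z_1$ and $Z_2$ are independent with variances $\lambda_gm_g$. Also $\operatorname{Var}Z_0=v$ and $\operatorname{Cov}(Z_0,Z_1+Z_2)=\gamma$. Let $P_x$ and $E_x$ refer to the law of $\mathbf Z$ given $Z_1+Z_2=x$.

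By (4), on $\Omega_0$ the variable $NW$ is a deterministic function of $\mathbf Z_N$. These functions converge locally uniformly to
$$Q=x\Big(\frac{Z_0^2}8+\frac{Z_1^2}{2\lambda_1}+\frac{Z_2^2}{2\lambda_2}\Big).$$

Fix $w\in\mathbb R^3$ and let $f(t,w)=Ee^{i(tL+w\cdot\mathbf Z_N)}$. The extra phase per observation has $L^2$ norm $O(N^{-1/2})$. Since $1-|Ee^{iF}|^2=\operatorname{Var}(e^{iF})$ for real $F$, the perturbed value of $1-|\chi_g|^2$ is at least half the unperturbed value minus $C_w/N$. Hence $|f(t,w)|\le C_wH(t)$.

Let $\psi$ be a bounded, compactly supported function that is continuous at zero. Lemma 1(a,c) and dominated convergence give
$$\frac1{2\pi}\int\psi(t/N)e^{-ity_N}f(t,w)\,dt\longrightarrow\psi(0)\,\phi(x)\,E_xe^{iw\cdot\mathbf Z}\quad\text{whenever }y_N\to x.\tag{14}$$

Let $\mu_N$ be $N$ times the law of $(N(L-x),\mathbf Z_N)$. For each real $p$, the function $\vartheta(y/M)e^{ipy}$ has a continuous, compactly supported Fourier transform. By (14) and Lévy's continuity theorem, $\vartheta(y/M)\mu_N$ converges weakly to $\vartheta(y/M)\phi(x)\,dy\otimes P_x$. The limit gives no mass to $\{y+Q=0\}$, $\{y=0\}$ or $\{|y|=M\}$. As $P(\Omega_0^c)=o(N^{-1})$, we obtain
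$$N\,E\big[\mathbf 1\{L+W\le x\}-\mathbf 1\{L\le x\};\ |L-x|\le M/N\big]\longrightarrow-\phi(x)E_x\max\{-M,\min(Q,M)\}.$$
The event $|L-x|>M/N$ contributes at most $C/M+o(1)$, by (9). Letting $M\to\infty$,
$$N\{P(T\le x)-P(L\le x)\}\longrightarrow-\phi(x)E_xQ.\tag{15}$$
The same argument applies to $P(T<x)$.

Gaussian conditioning gives
$$E_xQ=\frac x8(v-\gamma^2+\gamma^2x^2)+\frac m2x^3+\frac{m_1m_2}2x.$$
Adding this to the expression in braces in (11), and using $v=\kappa+2m$, gives $-q_2(x)$. ∎

### A.4 Proof of Theorem 3

**Part (1).** Theorem 1 at $x=\pm z$ gives $\limsup\sqrt N\mathcal E_N\le A$. Hence $\limsup\epsilon^2N^*(\epsilon)\le A^2$. If $b=0$, then $\sqrt N\mathcal E_N\to A$ and the claim follows.

Let $b>0$ and $0<\delta<A/2$. Off the integers, $\Psi_{\rho(z)}$ is odd and continuous. So there is a closed interval $I\subset(0,1)$ of positive length on which
$$|a_1+h\phi(z)\Psi_{\rho(z)}|\ge A-\delta.$$
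The compatible sizes are the multiples $N=lN_0$ of a fixed $N_0$. As a function of $l$, the phase $\theta_N(z)$ has second derivative of exact order $l^{-3/2}$.

Van der Corput's second derivative test bounds an exponential sum of length $M$ by $C(M\lambda^{1/2}+\lambda^{-1/2})$ when the phase has second derivative of exact order $\lambda$. For each integer $j\neq0$, it gives
$$\sum_{M<l\le2M}e^{2\pi ij\theta_{lN_0}(z)}=O(M^{3/4}).$$
By Weyl's criterion, $\theta_N(z)$ is equidistributed modulo one. The sizes with $\theta_N(z)\in I+\mathbb Z$ therefore have a positive density, so the ratio of consecutive ones tends to one. Along them, Theorem 1 gives $\sqrt N\mathcal E_N\ge A-2\delta$ eventually. Hence $\liminf\epsilon^2N^*(\epsilon)\ge(A-2\delta)^2$, and we let $\delta\to0$.

**Part (2).** Theorem 1(2) gives $\mathcal E_N\le A/\sqrt N+C/N$ with $A>0$. This proves the first claim and the upper bound on $N^*$.

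For integer-valued data we may take each $\nu_g$ to be an atom of $\eta_g$. Then $s\nu$ is an integer and $sh$ is rational. So $\nu N/h$ is an integer along the multiples of some fixed compatible size. Along these multiples, $\theta_N(z)$ advances modulo one in steps of exact order $N^{-1/2}$.

Every interval $[N,N+C\sqrt N]$ thus contains a size $N'$ whose phase is within $O(N^{-1/2})$ of a maximizer of $|a_1+h\phi(z)\Psi_{\rho(z)}|$. For this size, $\mathcal E_{N'}\ge A/\sqrt{N'}-C/N'$. Taking $N=A^2/\epsilon^2-C'/\epsilon$ with $C'$ large gives $\mathcal E_{N'}>\epsilon$, which proves the lower bound.

**Part (3).** Since $q_1$ is even and $q_2$ is odd, Theorem 2 shows that the two tail deviations are $\pm a_1/\sqrt N+a_2/N+o(N^{-1})$. This gives the first formula in (2). If $a_1=0$, it yields $\epsilon N^*(\epsilon)\to|a_2|$, as required.

If $a_1\ne0$, then for fixed real $d$ the largest root of $|a_1|/\sqrt N+d/N=\epsilon$ is $a_1^2/\epsilon^2+2d/\epsilon+O(1)$. For $d=|a_2|$ this root is $N^+$. Comparing with $d=|a_2|\pm\delta$ and letting $\delta\to0$ gives the second formula. The last claim follows from the first formula, since $1/N^+=O(\epsilon^2)$. ∎

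### A.5 Proof of Theorem 4

Call a pair $(X,Y)$ *smooth* if both variables are centered and have compactly supported $C^\infty$ densities. We perturb a smooth pair so that, at one chosen sample size, $L$ is almost supported on a lattice of spacing of order $1/N$.

**Lemma 4.** *Fix a smooth pair, $x\neq0$, a sign $\varsigma$ and $\delta>0$. There is $c_*>0$ such that, for every large $N$, some smooth pair has the following properties.*

*(i) Its first four moments are within $O(N^{-2})$ of the original ones, and its supports are within distance $\delta$ of the original supports.*

*(ii) Its characteristic functions are uniformly within $\delta$ of the original ones.*

*(iii) At sample size $N$, its statistic $T^*$ satisfies $\varsigma\{P(T^*\le x)-P(T\le x)\}\ge c_*/N$.*

*Proof.* **Construction.** Fix $\Delta\in(0,1]$ and $\theta\in(0,1)$, to be chosen in that order. For large $N$ we have $\zeta_g=\psi_g(\eta_g)$, where
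$$\psi_g(y)=y-\frac{x(y^2-m_g)}{2\sqrt N}$$
is increasing on an interval containing the support. The density $\pi_g$ of $\zeta_g$ has its support and each derivative bounded uniformly in $N$.

Let $\eta_g'$ take the value $\psi_g^{-1}(y)$ with probability proportional to $\pi_g(y)$, for $y$ in the grid
$$\mathbb G=N^{-1/2}(x+\Delta\theta/N+\Delta\mathbb Z).$$
Let $\Xi$ be an independent symmetric variable with a $C^\infty$ density supported in $[-1,1]$. Put
$$\eta_g^*=\eta_g'-E\eta_g'+N^{-5/4}\Xi.$$
The new pair is $(-\lambda_1s\eta_1^*,\ \lambda_2s\eta_2^*)$, and it is smooth.

For smooth $F$, Poisson summation gives
$$\frac\Delta{\sqrt N}\sum_{y\in\mathbb G}\pi_g(y)F(\psi_g^{-1}(y))=\sum_{j\in\mathbb Z}e_j\,E\big[F(\eta_g)e^{2\pi ij\sqrt N\zeta_g/\Delta}\big],\tag{16}$$
where $|e_j|=1$ and $e_0=1$. Suppose $F=e^{iu\psi_g}F_0$, where $|u|\le\pi\sqrt N/\Delta$, and where $F_0$ and each of its derivatives are locally bounded uniformly in $N$. Repeated integration by parts shows that the terms with $j\ne0$ total $O(N^{-10})$. In particular, the normalizing constant is $1+O(N^{-10})$, and the moments of $\eta_g'$ are within $O(N^{-10})$ of those of $\eta_g$. This proves (i).

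**Proof of (ii).** Let $p_g$ be the density of $\eta_g$. Take $F(y)=e^{ity}$ in (16) with $|t|\le N^{4/3}$, and put $j_0=-t\Delta/(2\pi\sqrt N)$. The $j$-th term has modulus
$$I_j=\Big|\int p_g(y)\exp\Big\{\frac{2\pi i}\Delta\Big(\sqrt N(j-j_0)y-\frac{jxy^2}2\Big)\Big\}dy\Big|.$$
For $j\ne0$, the second derivative test for integrals gives $I_j\le C(\Delta/|j|)^{1/2}$, with $C$ independent of $\Delta$ and $\theta$.

Suppose $|j-j_0|\ge1+C_1|j_0|/\sqrt N$ with $C_1$ large. On the support, the derivative of the quadratic part of the phase is then at most half that of the linear part. Two integrations by parts give $I_j\le C/(N|j-j_0|^2)$, so these terms total $O(N^{-1})$.

The remaining nonzero $j$ number $O(1+|j_0|/\sqrt N)$ and satisfy $|j|\ge\max(1,|j_0|)/4$. Since $|j_0|\le N$, they contribute at most $C\Delta^{1/2}$.

Thus $|Ee^{it\eta_g'}-Ee^{it\eta_g}|\le C\Delta^{1/2}+o(1)$ for $|t|\le N^{4/3}$. On this range the centering has a negligible effect. Multiplying $Ee^{it\eta_g}$ by $Ee^{itN^{-5/4}\Xi}$ changes it by $o(1)$ uniformly, because $tEe^{it\eta_g}$ is bounded. For $|t|>N^{4/3}$, both $Ee^{it\eta_g^*}$ and $Ee^{it\eta_g}$ are $o(1)$. Choosing $\Delta$ small proves (ii).

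**Proof of (iii).** Let $L'$, $W'$ and $\mathbf Z_N'$ be the same functions of the primed data as before, with the original centering constants. By construction,
$$N(L'-x)\in\Delta(\theta+\mathbb Z).$$
By (16), the characteristic function of $(L',\mathbf Z_N')$ is $f(t,w)+O(N^{-9})$ for $|t|\le\pi N/\Delta$ and fixed $w$. At each point $y$ of the lattice of $L'$, Fourier inversion gives
$$E[e^{iw\cdot\mathbf Z_N'};\,L'=y]=\frac\Delta{2\pi N}\int_{|t|\le\pi N/\Delta}e^{-ity}f(t,w)\,dt+O(N^{-9}).\tag{17}$$

First take $w=0$. We have $|\chi_g(u)|\le C/|u|$, so $P(L'=y)=(\Delta/N)p_L(y)+O(N^{-9})$, where $p_L$ is the density of $L$. By the same bound and Lemma 1, $p_L''$ is uniformly bounded and $p_L\to\phi$ uniformly. Apply the midpoint rule to the lattice points in $[-N^{1/4},x]$, and Hoeffding's inequality below $-N^{1/4}$. The last lattice point is $x+\Delta(\theta-1)/N$, so
$$N\{P(L'\le x)-P(L\le x)\}\longrightarrow\phi(x)\Delta(\theta-\tfrac12).\tag{18}$$

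Next fix $j$. By (14) and (17), the event $N(L'-x)=\Delta(\theta+j)$ has probability asymptotic to $\Delta\phi(x)/N$. Given this event, $\mathbf Z_N'$ converges in law to $P_x$. Under $P_x$, the variable $Q$ is a nonconstant quadratic polynomial in independent normal variables. It therefore has a continuous law, and its characteristic function has no zeros.

The proof of Lemma 2 applies to the primed data. The means of the three sums are $O(N^{-9})$ and can be absorbed in $\beta$. The function $\omega$ changes by $O(N^{-10})$ on $|u|\le\sqrt N$. So (9) holds for these data and controls the sum over large $|j|$. For any $d_N=o(N^{-1})$ we obtain
$$\begin{aligned}N\{P(L'+W'\le x+d_N)-P(L'\le x)\}&\longrightarrow\Delta\phi(x)\sum_j\big[P_x\{\Delta(\theta+j)+Q\le0\}-\mathbf 1\{j<0\}\big]\\&=\Delta\phi(x)\,E_x\big[\lfloor-\theta-Q/\Delta\rfloor+1\big].\end{aligned}\tag{19}$$

Now pass from the primed to the starred data. By Hoeffding's inequality, outside an event of probability $O(N^{-2})$, we have $V'\ge1/2$ and each of $S_1$, $S_2$, $R$ and $\sum_i\xi_i^2$ changes by $O(N^{-9/8})$. The same then holds for $S-xV$. Combining (15), (18) and (19), with $d_N=\pm CN^{-9/8}$, gives
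$$N\{P(T^*\le x)-P(T\le x)\}\longrightarrow\Delta\phi(x)\,E_x\Psi_0(-\theta-Q/\Delta).$$
As a function of $\theta\in(0,1)$, the limit has integral zero. Its first Fourier coefficient is a nonzero multiple of $E_xe^{2\pi iQ/\Delta}\ne0$. It therefore takes both signs, and we choose $\theta$ so that it has sign $\varsigma$. ∎

*Proof of Theorem 4.* Start with a smooth pair for which $a_1\neq0$. By Theorem 2, we can choose $x\in\{z,-z\}$ and a sign $\varsigma$ such that
$$\varsigma\{P(T\le x)-\Phi(x)\}=\frac{|a_1|}{\sqrt N}+\frac{|a_2|}N+o(N^{-1}).$$
Apply Lemma 4 with $N$ large, and in particular with $r_N<c_*/2$. By (i), $a_1$ and $a_2$ change by $O(N^{-2})$. The new pair, with its own coefficients, therefore satisfies
$$a_1\ne0,\qquad \mathcal E_N>\frac{|a_1|}{\sqrt N}+\frac{|a_2|+r_N}N.\tag{20}$$

Among laws supported in a fixed compact set, $a_1$ and $a_2$ are weakly continuous at a smooth pair. For fixed $N$, so is $\mathcal E_N$, because the boundaries of the rejection regions have Lebesgue measure zero. Hence (20) persists under all sufficiently small uniform changes of the characteristic functions within this class.

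Repeat the construction at sizes $N_1<N_2<\cdots$. Choose the successive values of $\delta$ summable, and so small that the total of all later changes preserves each earlier instance of (20). The supports stay bounded and the characteristic functions converge uniformly. The limit pair is therefore bounded and centered, and its characteristic functions vanish at infinity. It satisfies (20) at every $N_l$. ∎
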